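# Multinomial Matrix Completion from Merged Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multinomial matrix completion, the law of each label is a function $f$ of the corresponding entries of $q$ low-rank matrices. Existing guarantees for these matrices need $f$ to be one-to-one, and hence at least $q+1$ observable classes. We ask what can be recovered when classes are merged, possibly into a single bit. For links of logistic type and generic parameters, all $q$ matrices can be recovered up to a finite symmetry group, unless $f$ is constant along some direction. For example, the parity of five-star ratings determines the four matrices of the conditional logistic model up to one global twofold ambiguity. For fixed ranks, a penalized maximum likelihood estimator attains the same rate as with unmerged labels, without knowing the ranks or the sampling distribution. Under uniform sampling we find the optimal asymptotic constant and attain it in polynomial time.

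**MSC:** Primary 62H12; secondary 62J02, 11J81.

**Keywords:** matrix completion; multinomial model; coarsened data; identifiability; Ax–Schanuel theorem.

## 1. Introduction

Ratings, votes and survey answers are often stored in large tables with few filled cells. A standard way to complete such a table is to let low-rank matrices govern the law of each cell. Davenport et al. [8] introduced this approach for binary answers, and Cai and Zhou [4] extended it to non-uniform sampling. Klopp, Lafond, Moulines and Salmon [11] treat labels with $p$ values and law $f(\bar X^1_{ij},\dots,\bar X^q_{ij})$. For $n$ labels and matrices of rank $r$ with larger side $M$, they obtain the rate $rM/n$ up to a logarithm. Alaya and Klopp [1] removed the logarithm in the binary case.

The bounds of [11] involve the inverse of the curvature constant
$$K_\gamma=\inf_{x\ne x'\in[-\gamma,\gamma]^q}\ |x-x'|^{-2}\sum_{y=1}^p\Big(\sqrt{f^y(x)}-\sqrt{f^y(x')}\Big)^2 .$$
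Their model allows any $p$ and $q$, but $K_\gamma=0$ when $q\ge p$, because the Jacobian of $f$ has a kernel. This happens whenever classes of their conditional logistic model are merged, for instance when one rating is tested against the others, as in their MovieLens experiment. Even infinitely many labels from a cell then fail to determine its $q$ parameters. We ask whether low rank restores what merging has destroyed.

It does, for generic parameters. We characterize the links of logistic type for which all $q$ matrices can be recovered, prove the rate $M/n$ for fixed ranks, and identify the optimal constant. Asymptotically, merging costs only the Fisher information lost within each row and each column.

The guarantees for the underlying matrices in [1, 4, 5, 8, 11] rely on inverting the link cell by cell. We know of no published one that covers $q\ge p$. Poirier [13] identified two indices from one bit, but with observed covariates. Oneto and Vannieuwenhoven [12] proved generic identifiability of entrywise products of low-rank tensors from exact data. Our main tool is Ax's transcendence theorem [3], combined with the minimization of Hrushovski's predimension as in Kirby [10].

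Section 2 states the identifiability theorem, the upper and lower bounds, and their consequences for merged classes. Section 3 gives the algorithm. The proofs are in Section 4.

### Notations

Put $M=m_1\vee m_2$, $m=m_1\wedge m_2$, $d=m_1+m_2$ and $[k]=\{1,\dots,k\}$. The Euclidean norm is $|\cdot|$, $\sigma$ is the logistic function, and $\mathbf 1$ is the matrix of ones. A tensor $X$ has slices $X^l\in\mathbb R^{m_1\times m_2}$ and vector entries $X_{ij}=(X^l_{ij})_l$. We write
$$\|X\|^2=\frac1{m_1m_2}\sum_{i,j}|X_{ij}|^2,\qquad \|X\|_\infty=\max_{i,j,l}|X^l_{ij}|.$$
Maps defined on $\mathbb R^q$ act on tensors entry by entry. The constants $c,C>0$ may change from line to line and may depend on the model, including the ranks, but never on $m_1,m_2,n$.

## 2. Main results

### 2.1. Identifiability without curvature

A link $f=(f^y)_{y\in[p]}$ on $\mathbb R^q$ is *of logistic type* if
$$f^y(x)=\frac{P_y(e^{x_1},\dots,e^{x_q})}{P(e^{x_1},\dots,e^{x_q})},\qquad P=\sum_yP_y,$$
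where the $P_y$ are nonzero polynomials with nonnegative coefficients. This class contains the softmax and conditional logistic links. It is closed under merging classes and under random misclassification.

**H1.** *The link $f$ is of logistic type, and no $w\neq0$ satisfies $Df(x)w=0$ for all $x$.*

If such a $w$ exists, adding any multiple of it to all entries leaves the law of the data unchanged. The second condition is therefore necessary.

Let $G$ be the set of affine maps $g$ with $f\circ g=f$. Under H1 it is a finite group (Lemma 6). The data cannot distinguish $X$ from $gX$, so we use the loss
$$d_G(X,\bar X)=\min_{g\in G}\|gX-\bar X\|.$$
The same $g$ is applied to every entry.

**Theorem 1.** *Assume H1, and let $\tilde f$ be a link of logistic type on $\mathbb R^{\tilde q}$ with $p$ classes and $\tilde q\le q$. Let $X=X(\theta)$ and $Z=Z(\theta')$ be tensors with $q$ and $\tilde q$ slices, polynomial in $\theta\in\mathbb R^N$ and $\theta'\in\mathbb R^{N'}$. Suppose that the polynomials $X^l_{ij}$ are linearly independent over $\mathbb Q$ modulo constants. Call an entry $\omega$ exceptional if either*

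*(a) $\tilde f(Z_\omega)=f(X_\omega)$, but no affine $g$ satisfies both $\tilde f\circ g=f$ and $g(X_\omega)=Z_\omega$; or*

*(b) $\tilde q=q$ and $Df(X_\omega)Z_\omega=0$, but $Z_\omega\ne0$.*

*Then, for almost every $\theta$ and all $\theta'$, at most $2q(N+N')$ entries are exceptional.*

*Proof.* See Section 4.1. ∎

**Remark.** The theorem holds for all dimensions and ranks. It covers slices with separate or shared factors, with or without row and column effects, because each $X^l_{ij}$ then has a monomial of its own. With $\tilde f=f$, it says that matching the probabilities forces matching the parameters, up to $G$, outside a number of cells proportional to the number of unknowns. With $\tilde q<q$, it shows that fewer matrices cannot explain the same probabilities.

### 2.2. Upper bound

As in [11], we observe i.i.d. pairs $(\omega_t,Y_t)_{t\le n}$ given $\bar X$, where $\omega_t$ has law $\Pi=(\pi_{ij})$ and $Y_t$ has conditional law $f(\bar X_{\omega_t})$.

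When $q\ge p$, some genericity is needed. If all columns of each slice are equal, each row can be moved along a level set of $f$ while the slices keep rank at most one. We therefore take random factors and fixed intercepts, a form also used in the simulations of [11].

Fix $r_1,\dots,r_q\ge1$ and $R=\sum_lr_l$. Split $u,v\in\mathbb R^R$ into blocks $u^l,v^l\in\mathbb R^{r_l}$, and put
$$x_\eta(u,v)=\big(\eta_l+\langle u^l,v^l\rangle\big)_{l\in[q]},\qquad F_\eta=f\circ x_\eta .$$

**H2.** *We have $\bar X_{ij}=x_\eta(u_i,v_j)$, where the $u_i\sim\nu_1$ and $v_j\sim\nu_2$ are independent. The laws $\nu_1,\nu_2$ have compact supports and densities on $\mathbb R^R$. Moreover $\partial_lf(\eta)\ne0$ for every $l$.*

Under H1, the last condition holds for almost every $\eta$.

**H3.** *There is $\mu>0$ such that $\pi_{ij}\ge\mu/(m_1m_2)$ for all $i,j$.*

Let $\gamma$ bound the coordinates of $\eta$, and those of $x_\eta$ on the supports. Define
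$$\Phi(X)=-\frac1n\sum_t\log f^{Y_t}(X_{\omega_t}),\qquad \rho(X)=\sum_l\min_{|a|\le\gamma}\operatorname{rank}(X^l-a\mathbf 1),$$
$$\hat X\in\operatorname*{argmin}_{\|X\|_\infty\le\gamma}\ \Phi(X)+\lambda\rho(X),\qquad\lambda=(d/n)^{1/4}.$$

**Theorem 2.** *Assume H1–H3. With probability at least $1-Ce^{-cm}$,*
$$d_G(X,\bar X)\le C\,\|f(X)-f(\bar X)\|\quad\text{whenever }\|X\|_\infty\le\gamma,\ \rho(X)\le R,\tag{1}$$
*and*
$$d_G^2(\hat X,\bar X)\le C\,M/n .$$

*Proof.* See Section 4.2. ∎

**Remark.** Inequality (1) replaces the condition $K_\gamma>0$. Like the estimator of [11], $\hat X$ requires $\gamma$ but no information on the ranks. Unlike their bound, ours is not explicit in the ranks, because $C$ comes from a compactness argument. Theorems 3 and 5 give the explicit optimal constant in the limit.

### 2.3. Lower bound

Let $J=\sum_y\nabla f^y(\nabla f^y)^\top/f^y$ be the Fisher information of the link. It is singular everywhere if $q\ge p$. Let $I_1(u)$ be the $R\times R$ matrix with blocks
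$$I_1(u)_{lk}=\int J_{lk}(x_\eta(u,v))\,v^l(v^k)^\top\,\nu_2(dv).$$
It is positive definite by Lemma 10. Let $\Sigma_2$ be block diagonal with blocks $\int v^l(v^l)^\top d\nu_2$. Define $I_2(v)$ and $\Sigma_1$ symmetrically, and set
$$\mathcal V_1=\int\operatorname{tr}\big(\Sigma_2I_1(u)^{-1}\big)d\nu_1,\qquad \mathcal V_2=\int\operatorname{tr}\big(\Sigma_1I_2(v)^{-1}\big)d\nu_2 .$$

**Theorem 3.** *Assume H1, H2 and uniform sampling, and let $m\to\infty$ and $n/M\to\infty$. For every $\epsilon>0$ and every estimator $\check X$, even one that knows $\eta,\nu_1,\nu_2$,*
$$\mathbb P\Big(d_G^2(\check X,\bar X)\ge(1-\epsilon)\frac{m_1\mathcal V_1+m_2\mathcal V_2}{n}\Big)\to1 .$$

*Proof.* See Section 4.3. ∎

The first term is the cost of estimating the row factors when the column factors are revealed, and the second is the reverse. This oracle form is familiar for injective links [6, 16]. The theorem also covers unmerged labels, so merging leaves the rate unchanged.

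### 2.4. Application to merged classes

Let $W\in[q+1]$ be a hidden rating and let $Y=\phi(W)$, where $\phi:[q+1]\to[p]$ is onto and $p\ge2$. The conditional logistic model of [11] is $\mathbb P(W=l\mid W\ge l)=\sigma(x_l)$. The softmax model is $\mathbb P(W=l)\propto e^{x_l}$, with $x_{q+1}=0$.

**Proposition 4.** *In the softmax model, H1 holds for every $\phi$. In the conditional logistic model, it holds if and only if $\phi(q)\ne\phi(q+1)$. In these cases no $\partial_lf$ vanishes anywhere. Moreover, in the conditional logistic model with $q\ge2$:*

1. *for $Y=W\bmod3$, the group $G$ is trivial;*
2. *for $Y=W\bmod 2$, its only nontrivial element is $(x_{q-1},x_q)\mapsto(-x_q,-x_{q-1})$;*
3. *for $Y=1\{W=q+1\}$, it consists of the permutations of the coordinates.*

*Proof.* See Section 4.4. ∎

Thus, for any fixed number of classes, ratings observed modulo 3 determine the full rating distributions at the rate $M/n$. Their parity does the same up to one binary choice for the whole table.

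## 3. Implementation

The program defining $\hat X$ is not convex. We now give a polynomial-time estimator for uniform sampling. It takes as input the ranks and an integer $B$ bounding the coordinates of $\eta$ and of the factors. Grids have mesh $1/n$. Split the sample into parts of sizes $n_0,n_0,n-2n_0$, with $n_0=\lceil n/\log d\rceil$.

1. **Probabilities.** For each $y$, apply the one-bit estimator of [11], with the logistic link, to the labels $1\{Y_t=y\}$ of the first part. Use the entry bound $1+\max\{|\operatorname{logit}f^y(x)|:\|x\|_\infty\le B+RB^2\}$. Call the tensor of fitted probabilities $\check F$.

2. **Anchors.** Enumerate all choices of $2R+1$ columns and $2R+1$ rows, with grid values in $[-B,B]$ for their factors and for the intercept. For each choice, fit every row factor on this grid by least squares to $\check F$ on the chosen columns. Fit every column factor likewise on the chosen rows. Keep the result $\theta^0=(\eta^0,(u^0_i),(v^0_j))$ whose probability tensor is closest to $\check F$.

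3. **Refitting.** Let $u^*_i$ minimize $\sum_t|\mathbf e_{Y_t}-F_{\eta^0}(u,v^0_{j_t})|^2$ over the grid in $[-B-1,B+1]^R$. The sum runs over the observations $\omega_t=(i,j_t)$ of the second part, and $\mathbf e_y$ is the $y$th basis vector. Define $v_j^*$ symmetrically, and put $X^*_{ij}=x_{\eta^0}(u_i^*,v_j^*)$.

4. **Scoring.** Let $\mathcal T$ be the space of tensors $\Delta^l_{ij}=\zeta_l+\langle a_i^l,v_j^{*l}\rangle+\langle u_i^{*l},b_j^l\rangle$. Put
$$Q(\Delta,\Delta')=\frac1{m_1m_2}\sum_\omega\Delta_\omega^\top J(X^*_\omega)\Delta'_\omega,\qquad \ell_t(\Delta)=\langle\nabla\log f^{Y_t}(X^*_{\omega_t}),\Delta_{\omega_t}\rangle .$$
Find $\hat\Delta\in\mathcal T$ such that $Q(\hat\Delta,\cdot)$ equals, on $\mathcal T$, the average of the $\ell_t$ over the third part. Take $\hat\Delta=0$ if $Q$ is singular on $\mathcal T$. Return $\tilde X=X^*+\hat\Delta$.

Step 2 borrows exhaustive sampling from [2], Step 3 resembles the refinement in [7], and Step 4 is Le Cam's one-step method. The cost is $p$ convex programs and $n^{O(R^2)}$ further operations. This is polynomial for fixed ranks, but we do not claim that it is practical.

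**Theorem 5.** *Assume H1, H2 and uniform sampling. If $d\to\infty$ and $M\log^{2R+5}d\le n\le m_1m_2$, then*
$$\frac{n\,d_G^2(\tilde X,\bar X)}{m_1\mathcal V_1+m_2\mathcal V_2}\to1\quad\text{in probability.}$$

*Proof.* See Section 4.5. ∎

## 4. Proofs of main results

### 4.1. Proof of Theorem 1

We use the following case of Ax's theorem ([3, Theorem 3]; see [10, Theorem 5.1]). *If real-analytic functions $z_1,\dots,z_k$ on a ball are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(z_1,\dots,z_k,e^{z_1},\dots,e^{z_k})$ has transcendence degree at least $k$ over $\mathbb R$.*

By H1, an affine $g$ with $\tilde f\circ g=f$ is injective. Such maps therefore exist only if $\tilde q=q$, and if they exist they form a coset of $G$. By Lemma 6 there are finitely many.

Fix a set $\Omega$ of more than $2q(N+N')$ entries, and a type, (a) or (b), for each. The pairs $(\theta,\theta')$ for which these entries are exceptional of these types form a semianalytic set, hence a countable union of analytic manifolds. It suffices to show that its projection to $\theta$ is null.

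Suppose not. By Sard's theorem, the projection is a submersion at some point of one of these manifolds. It thus has an analytic section $\theta\mapsto\theta'(\theta)$ on a ball. We regard $X_\omega$ and $Z_\omega$ as functions on this ball.

For $A\subset\Omega$, let $\Lambda_A$ be the $\mathbb Q$-span of the real constants and the coordinates of $X_\omega,Z_\omega$ for $\omega\in A$. Let $\mathbb K_A$ be the field generated over $\mathbb R$ by the coordinates of $\theta,\theta'$ and the functions $e^z$, $z\in\Lambda_A$. Define the predimension
$$\delta(A)=\operatorname{trdeg}(\mathbb K_A/\mathbb R)-\dim_{\mathbb Q}(\Lambda_A/\mathbb R).$$
Since $\Lambda_A\subset \mathbb K_\emptyset$, Ax's theorem gives $\delta(A)\ge0$. Also $\delta(\emptyset)\le N+N'$. Starting from $\emptyset$, add one entry at a time as long as some entry lowers $\delta$. We stop at a set $A$ with
$$|A|\le N+N',\qquad\delta(A\cup\{\omega\})\ge\delta(A)\quad\text{for all }\omega\in\Omega.\tag{2}$$

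The spans of the coordinates of the various $X_\omega$ are in direct sum modulo constants, and $\dim(\Lambda_A/\mathbb R)\le2q|A|<|\Omega|$. Hence, for some $\omega\in\Omega$, the coordinates of $X_\omega$ are linearly independent modulo $\Lambda_A$. Complete them by $z=(z_1,\dots,z_s)$ to a basis of $\Lambda_{A\cup\{\omega\}}$ modulo $\Lambda_A$.

The field $\mathbb K_{A\cup\{\omega\}}$ is algebraic over $\mathbb K_A(e^{X_\omega},e^z)$. By (2), these $q+s$ exponentials are algebraically independent over $\mathbb K_A$. So are their $D$th roots, for every $D\ge1$.

Suppose $\omega$ has type (a). Write $Z_\omega=LX_\omega+L'z+b$, where $L,L'$ are rational matrices with common denominator $D$ and $b$ has coordinates in $\Lambda_A$. The relations
$$\tilde P_y(e^{Z_\omega})P(e^{X_\omega})=P_y(e^{X_\omega})\tilde P(e^{Z_\omega})$$
are Laurent polynomial relations over $\mathbb K_A$ between these roots, so they hold coefficient by coefficient. Evaluating the coefficients at a point $\theta_0$ of the ball gives
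$$\tilde f(Lx+L'\xi+b(\theta_0))=f(x)\quad\text{for all }x\in\mathbb R^q,\ \xi\in\mathbb R^s .$$
The map $g(x)=Lx+L'z(\theta_0)+b(\theta_0)$ contradicts (a) at $\theta_0$.

Suppose $\omega$ has type (b). Then $P(e^{X_\omega})^2Df(X_\omega)Z_\omega=0$ is a polynomial relation in $e^{X_\omega}$. Its coefficients are linear in $Z_\omega$, so they lie in $\mathbb K_A$ and must vanish. Thus $Df(x)Z_\omega(\theta_0)=0$ for all $x$, and H1 contradicts (b). ∎

**Lemma 6.** *Under H1, $G$ is a finite group.*

*Proof.* If $g(x)=Lx+b$ belongs to $G$, then $Df(x)w=Df(gx)Lw$. So $L$ is invertible and $G$ is a group. Links of logistic type have bounded Jacobian, so $w\mapsto\sup_x|Df(x)w|$ is a norm, and $L$ preserves it.

Extend $f$ meromorphically to $\mathbb C^q$. The closed group $\{w\in\mathbb R^q:f(\cdot+\mathrm iw)=f\}$ contains $2\pi\mathbb Z^q$ and, by H1, contains no line. It is therefore a lattice, and $L$ preserves it too. This leaves finitely many choices of $L$.

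Two elements of $G$ with the same $L$ differ by a translation by some $w$, which also lies in $G$. The function $t\mapsto f^y(x+tw)$ is then periodic. As a bounded ratio of exponential sums it has a limit at infinity, so it is constant. Hence $w=0$. ∎

### 4.2. Proof of Theorem 2

A *parameter* is a list $\theta=(\eta',(u'_i),(v'_j))$, with block sizes $r'_l\ge0$. It defines the tensor $X(\theta)_{ij}=x_{\eta'}(u'_i,v'_j)$. Its *total rank* is $\sum_l r'_l$, and
$$\|\theta\|^2=|\eta'|^2+\frac1{m_1}\sum_i|u'_i|^2+\frac1{m_2}\sum_j|v'_j|^2 .$$
The map $\theta\mapsto X(\theta)$ is Lipschitz on parameters with bounded coordinates. The true parameter is $\bar\theta$.

A *change of frame* $\Gamma$ consists of an element of $G$ of the form $g(x)_l=c_lx_{\kappa(l)}+b_l$, with $\kappa$ a permutation, and of square matrices with $S_l^\top T_l=c_lI$. It acts by
$$\eta'\mapsto g(\eta'),\qquad u\mapsto(S_lu^{\kappa(l)})_l,\qquad v\mapsto(T_lv^{\kappa(l)})_l,$$
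so that $X(\Gamma\theta)=gX(\theta)$. Its *size* is the largest operator norm among the $S_l^{\pm1},T_l^{\pm1}$.

**Proposition 7.** *Assume H1 and H2. For every large $B'$, there are $\varepsilon_0,C>0$ and a weak neighborhood $\mathcal N$ of $(\eta,\nu_1,\nu_2)$ with the following property, for all $m_1,m_2$.*

*Let $\theta,\tilde\theta$ have coordinates in $[-B',B']$. Suppose that $\theta$ has block sizes $(r_l)$, that its intercept and empirical factor laws lie in $\mathcal N$, and that $\tilde\theta$ has total rank at most $R$. If*
$$\varepsilon:=\|f(X(\tilde\theta))-f(X(\theta))\|\le\varepsilon_0,$$
*then $\tilde\theta$ has total rank $R$, and $\|\Gamma^{-1}\tilde\theta-\theta\|\le C\varepsilon$ for a change of frame $\Gamma$ of size at most $C$.*

We first deduce the theorem. By Hoeffding's inequality for finitely many test functions, $\bar\theta$ satisfies the condition on $\theta$ with probability at least $1-Ce^{-cm}$. We condition on such factors.

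A matrix with entries bounded by $2\gamma$ has a rank factorization whose two factors have entries bounded by $1$ and $2\gamma$. To see this, expand its rows in a basis of rows of maximal volume. Thus every member of $\mathcal F_k=\{X:\|X\|_\infty\le\gamma,\ \rho(X)\le k\}$ has a bounded parameter of total rank $\rho(X)$. Proposition 7 gives (1) when $\varepsilon\le\varepsilon_0$, and (1) is trivial otherwise.

*Selection of the rank.* We may assume that $\tau=\sqrt{d/n}$ is below a small constant, since the bound is otherwise trivial. The set $\mathcal F_k$ has a sup-norm $\tau$-net of log-cardinality at most $C(k+1)d\log(C(k+1)/\tau)$. By Hoeffding's inequality and a union bound, with probability at least $1-Ce^{-d}$,
$$\sup_{\mathcal F_k}|\Phi-\mathbb E\Phi|\le C(k+1)\tau\sqrt{\log(1/\tau)}\quad\text{for all }k\ge0 .$$
Let $\hat k=\rho(\hat X)$. The definition of $\hat X$, Pinsker's inequality and H3 give
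$$c\|f(\hat X)-f(\bar X)\|^2+\sqrt\tau\,(\hat k-R)\le C(\hat k+R+1)\tau\sqrt{\log(1/\tau)} .$$
For small $\tau$, this forces $\hat X$ into $\mathcal F'=\{X\in\mathcal F_R:\|f(X)-f(\bar X)\|\le\varepsilon_0\}$. By Proposition 7, $\rho=R$ throughout $\mathcal F'$. So $\hat X$ maximizes the likelihood over $\mathcal F'$, which contains $\bar X$.

*The rate.* We use this consequence of [15, Theorem 7.4]. *Suppose that, for all $0<s\le\delta$, the densities of a well-specified model within Hellinger distance $\delta$ of the truth are covered by $(K\delta/s)^D$ Hellinger brackets of size $s$. Then the maximum likelihood estimator has squared Hellinger error at most $C_KD/n$, with probability at least $1-Ce^{-D}$.*

By H3 and Proposition 7, each such density from $\mathcal F'$ comes from a bounded parameter with $\|\theta-\bar\theta\|\le C\delta$. A Euclidean ball of radius $\delta\sqrt k$ in $\mathbb R^k$ has volume at most $(C\delta)^k$. These parameters are therefore covered by $(C\delta/s)^{Rd+q}$ cubes of side $s$, and each cube gives a bracket of size $Cs$. Hence $\|f(\hat X)-f(\bar X)\|^2\le Cd/n$, and (1) concludes. ∎

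**Proof of Proposition 7.** Suppose it fails. Take counterexamples $(\theta_k,\tilde\theta_k)$ with $\varepsilon_0=1/k$, $C=k$ and $\mathcal N$ shrinking to a point.

Along a subsequence, the block sizes are constant, the intercepts converge, and the empirical laws of the pairs $(u_i,\tilde u_i)$ and $(v_j,\tilde v_j)$ converge. Since $\varepsilon_k\to0$, the limit satisfies the hypothesis of Lemma 9 below. So the total rank is $R$, and there is a fixed $\Gamma$ such that $\theta'_k=\Gamma^{-1}\tilde\theta_k$ satisfies $\|\theta'_k-\theta_k\|\to0$.

The matrices $A_l=(\sum_iu_i^lu_i^{l\top})(\sum_iu_i'^lu_i^{l\top})^{-1}$ tend to $I$. Replacing $u_i'^l$ by $A_lu_i'^l$ and $v_j'^l$ by $A_l^{-\top}v_j'^l$, we may assume
$$\sum_i(u_i'^l-u_i^l)u_i^{l\top}=0.\tag{3}$$
Now $\tau_k=\|\theta'_k-\theta_k\|\to0$. Since we have counterexamples, $\tau_k>k\varepsilon_k$ for large $k$. Write $\theta'_k-\theta_k=\tau_k(\zeta,(a_i),(b_j))$.

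Let $s_i$ be the root mean square of row $i$ of $f(X(\theta'_k))-f(X(\theta_k))$. The changes in the intercept and the column factors contribute at most $C\tau_k$ to it. Lemma 10(ii) therefore gives
$$|a_i|\le C(1+s_i/\tau_k),\qquad\text{while}\qquad \frac1{m_1}\sum_i(s_i/\tau_k)^2\le k^{-2}.$$
Thus $|a_i|^2$ is uniformly integrable under the empirical laws, and so is $|b_j|^2$. Along a further subsequence, $\zeta$ and the empirical laws of $(u_i,a_i)$ and $(v_j,b_j)$ converge. By uniform integrability and (3), the limits satisfy
$$|\zeta|^2+\mathbb E|a|^2+\mathbb E|b|^2=1,\qquad\mathbb E\,a^lu^{l\top}=0.\tag{4}$$

At a uniformly chosen entry, $[f(X(\theta'_k))-f(X(\theta_k))]/\tau_k$ converges in law to $Df(x_\eta(u,v))\Delta$. Here $(u,a)$ and $(v,b)$ are independent, and
$$\Delta^l=\zeta_l+\langle a^l,v^l\rangle+\langle u^l,b^l\rangle .$$
This limit is zero because $\varepsilon_k/\tau_k\to0$. By Lemma 8, $\Delta=0$ almost surely.

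Multiply $\Delta^l=0$ by $u^l$ and integrate over $(u,a)$. By (4), $\zeta_l\mathbb Eu^l+\mathbb E[u^lu^{l\top}]b^l=0$, so $b^l$ is constant. Then $\langle a^l,v^l\rangle$ does not depend on $v$, which has a density, so $a^l=0$. Since $u$ has a density, it follows that $b^l=0$ and $\zeta_l=0$. This contradicts (4). ∎

**Lemma 8.** *Let $(u,\alpha)$ and $(v,\beta)$ be independent random vectors with $u\sim\nu_1$ and $v\sim\nu_2$. Let $x=x_\eta(u,v)$, and let $Z\in\mathbb R^q$ be a polynomial function of $(u,\alpha,v,\beta)$. Almost surely, $f(Z)=f(x)$ implies $Z\in Gx$, and $Df(x)Z=0$ implies $Z=0$.*

*Proof.* Take $k$ independent copies of each vector, and apply Theorem 1 with $\tilde f=f$ to the resulting $k\times k$ tensors. Here $\theta=((u_i),(v_j))$ has a density and $N+N'\le Ck$. If one of the implications fails with probability $\epsilon$, taking expectations gives $\epsilon k^2\le Ck$. Let $k\to\infty$. ∎

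**Lemma 9.** *Let $(u,\tilde u)$ and $(v,\tilde v)$ be independent, with $u\sim\nu_1$ and $v\sim\nu_2$. Let $\tilde u,\tilde v$ have block sizes $\tilde r_l$ with $\sum_l\tilde r_l\le R$. If $F_{\tilde\eta}(\tilde u,\tilde v)=F_\eta(u,v)$ almost surely, then $(\tilde\eta,\tilde u,\tilde v)=\Gamma(\eta,u,v)$ almost surely for a fixed change of frame $\Gamma$.*

*Proof.* By Lemma 8, there is $g(x)=Lx+b$ in $G$ such that $x_{\tilde\eta}(\tilde u,\tilde v)-gx_\eta(u,v)$ vanishes with positive probability. This difference is a bilinear function $\mathcal B(\alpha,\beta)$ of $\alpha=(1,u,\tilde u)$ and $\beta=(1,v,\tilde v)$.

We first show that it vanishes on a product event. Consider the linear subspaces that are minimal among those charged by the law of $\beta$. Distinct ones have null intersection, so there are countably many. With positive probability, $\ker\mathcal B(\alpha,\cdot)$ is charged and thus contains one of them. So for one such subspace $H$, both $E_1=\{\mathcal B(\alpha,H)=0\}$ and $E_2=\{\beta\in H\}$ have positive probability. On $E_1\times E_2$,
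$$\langle\tilde u^l,\tilde v^l\rangle=\sum_kL_{lk}\langle u^k,v^k\rangle+g(\eta)_l-\tilde\eta_l .$$

The constant $1$ and the coordinates of $u$ are linearly independent in $L^2(E_1)$, and likewise for $v$ in $L^2(E_2)$. Comparing the ranks of the two sides as integral kernels gives
$$\tilde r_l\ge\sum_{k:L_{lk}\ne0}r_k+1\{g(\eta)_l\ne\tilde\eta_l\}.$$
Sum over $l$. Since $L$ is invertible and $\sum_l\tilde r_l\le R$, the matrix $L$ has exactly one nonzero entry $c_l=L_{l\kappa(l)}$ in each row and column. Moreover $g(\eta)=\tilde\eta$ and $\tilde r_l=r_{\kappa(l)}$.

Minimal factorizations of a kernel differ by invertible matrices. Hence $\tilde u^l=S_lu^{\kappa(l)}$ on $E_1$ and $\tilde v^l=T_lv^{\kappa(l)}$ on $E_2$, with $S_l^\top T_l=c_lI$. This defines $\Gamma$.

Put $(\eta,u',v')=\Gamma^{-1}(\tilde\eta,\tilde u,\tilde v)$. Then $F_\eta(u',v')=F_\eta(u,v)$ almost surely, and $v'=v$ on $E_2$. For almost every $(u,u')$, we thus have $F_\eta(u',v)=F_\eta(u,v)$ on a set of $v$ of positive Lebesgue measure. Lemma 10(i) gives $u'=u$. Symmetrically, $v'=v$. ∎

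**Lemma 10.** *The following statements hold, as do those with rows and columns exchanged.*

*(i) If $u\ne u'$, then $F_\eta(u,v)\ne F_\eta(u',v)$ for almost every $v$.*

*(ii) For every large $B'$ there is $c>0$ such that*
$$\int|F_{\eta'}(u,v)-F_{\eta'}(u',v)|^2\,\nu(dv)\ge c|u-u'|^2$$
*for all $u,u'\in[-B',B']^R$, all $\eta'$ near $\eta$, and all laws $\nu$ on this cube weakly near $\nu_2$.*

*(iii) Statement (ii) also holds with $\nu_2$ replaced by the uniform law on some $2R+1$ points of its support.*

*Proof.* For $\xi=(u,w,t)\in\mathbb R^R\times\mathbb S^{R-1}\times\mathbb R$, define the analytic function
$$\Psi_{\eta'}(\xi,v)=\int_0^1D_uF_{\eta'}(u+stw,v)w\,ds,$$
so that $F_{\eta'}(u+tw,v)-F_{\eta'}(u,v)=t\Psi_{\eta'}(\xi,v)$. As $v\to0$,
$$\Psi_\eta(\xi,v)=\sum_l\partial_lf(\eta)\langle w^l,v^l\rangle+O(|v|^2).$$
By H2, $\Psi_\eta(\xi,\cdot)$ is not identically zero, so its zero set has dimension at most $R-1$. This proves (i).

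The integral $\int|\Psi_{\eta'}(\xi,v)|^2d\nu$ is continuous in $(\eta',\xi,\nu)$ and positive at $(\eta,\xi,\nu_2)$. Compactness in $\xi$ gives (ii). Taking $t=0$ also shows that $I_1(u)$ and its empirical versions are uniformly positive definite on the cube.

For (iii) we use Sontag's dimension count [14], with $k=2R+1$. The analytic set
$$\{(\xi,v_1,\dots,v_k):\Psi_\eta(\xi,v_a)=0\text{ for all }a\}$$
has dimension at most $2R+k(R-1)<kR$. Its projection to $(v_1,\dots,v_k)$ is therefore null. Choose a tuple of points of the support outside this projection, and argue as for (ii). ∎

### 4.3. Proof of Theorem 3

Write $|z|_\Sigma^2=z^\top\Sigma z$. We first show that any $\hat u_i$ computed from the data and all the $v_j$ satisfy
$$\frac1{m_1}\sum_i|\hat u_i-u_i|^2_{\Sigma_2}\ge(\mathcal V_1-o_P(1))\frac{m_1}n.\tag{5}$$

Given the data and the $v_j$, the $u_i$ are independent. Row $i$ contains $n_i=(1+o_P(1))n/m_1$ observations. Its normalized log-likelihood converges in probability, uniformly on compact sets and together with two derivatives, to
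$$u\mapsto\int\sum_yF^y_\eta(u_i,v)\log F^y_\eta(u,v)\,\nu_2(dv).$$
By Lemma 10, this limit has a unique maximum at $u_i$, with nonsingular Hessian $-I_1(u_i)$. The normalized score at $u_i$ is $O_P(n_i^{-1/2})$. Almost surely, $u_i$ is a Lebesgue point of the density of $\nu_1$ at which that density is positive.

Laplace's method now shows that the posterior law of $\sqrt{n/m_1}\,u_i$ is within $o_P(1)$, in total variation, of a Gaussian law with covariance $I_1(u_i)^{-1}$. By Anderson's inequality, the posterior mean of $T\wedge\frac n{m_1}|\hat u_i-u_i|^2_{\Sigma_2}$ is at least
$$\int\big(T\wedge|z|^2_{\Sigma_2}\big)\,N(0,I_1(u_i)^{-1})(dz)-o_P(1).$$
The error term is bounded and has the same law for every $i$. By conditional independence, the average of the truncated losses is within $O_P(T/\sqrt{m_1})$ of its posterior mean. The law of large numbers, followed by $T\to\infty$, proves (5). The same argument applies to columns.

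By symmetry assume $m_2=M$, and put $\tau^2=m_2/n$. Fix $g\in G$ and let $\Delta=g\check X-\bar X$. In a given slice, write $\Delta^l=Z-UV^\top$, where $U,V$ are the true factor matrices and $Z=(g\check X)^l-\eta_l\mathbf 1$. Put
$$\hat U=ZV(V^\top V)^{-1},\qquad\hat V=Z^\top U(U^\top U)^{-1}.$$
Then $\hat U$ depends only on the data and $V$, and $\hat V$ only on the data and $U$. Let $\mathsf P_U,\mathsf P_V$ be the projections onto the column spaces. Two orthogonal components of $\Delta^l$ are
$$\Delta^l\mathsf P_V=(\hat U-U)V^\top,\qquad\mathsf P_U\Delta^l(I-\mathsf P_V)=U(\hat V-VA_l^\top)^\top,$$
where $A_l=I+(U^\top U)^{-1}U^\top\Delta^lV(V^\top V)^{-1}$. Let $A=\operatorname{diag}(A_l)$. The normalized Gram matrices converge, so
$$\|\Delta\|^2\ge(1-o_P(1))\Big(\frac1{m_1}\sum_i|\hat u_i-u_i|^2_{\Sigma_2}+\frac1{m_2}\sum_j|\hat v_j-Av_j|^2_{\Sigma_1}\Big),$$
and $\|A-I\|_{\rm op}\le C\|\Delta\|$ with probability tending to one.

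We need only consider the event $\|\Delta\|\le C\tau$. There, $A$ is within $\epsilon'\tau$ of one of a bounded number of deterministic matrices $A'=I+O(\tau)$. Apply (5) to $\hat u_i$, and its column version to each $A'^{-1}\hat v_j$. This gives
$$\|\Delta\|^2\ge(1-C\epsilon'-o_P(1))\,\frac{m_1\mathcal V_1+m_2\mathcal V_2}n .$$
Take $\epsilon'$ small and a union bound over $G$. ∎

### 4.4. Proof of Proposition 4

In the softmax model, set $w_{q+1}=0$. The derivative of $\operatorname{logit}f^y$ along $w$ is a weighted mean of the $w_l$ over $\phi^{-1}(y)$, minus a weighted mean over the complement. All weights are positive, so $\partial_lf\ne0$. The two means can be concentrated on any pair of classes, one from each set. If the derivative vanishes identically, all the $w_l$ are therefore equal, and $w=0$.

In the conditional logistic model, put $a_l=\sigma(x_l)$. Then $f$ is affine in each $a_l$, and
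$$\frac{\partial f^y}{\partial a_l}=\prod_{k<l}(1-a_k)\,\big(1\{\phi(l)=y\}-\mathbb P(Y=y\mid W>l)\big).$$
If $\phi(q)=\phi(q+1)$, this vanishes for $l=q$ and all $y$, so H1 fails. Otherwise it is nonzero everywhere for $y=\phi(q)$ and every $l$. In that case, the coefficient of $a_l^2$ in
$$Df\,w=\sum_kw_ka_k(1-a_k)\frac{\partial f}{\partial a_k}$$
is $-w_l\,\partial f/\partial a_l$, which proves H1.

To find $G$ we look at complex poles, as Fefferman [9] does for neural networks. The polar set of $f$ is the union of the hyperplanes $x_l=\mathrm i\pi(2k+1)$, $k\in\mathbb Z$. A real affine bijection preserving this set is a signed permutation. Since $\sigma(-x)=1-\sigma(x)$, the group $G$ consists of the symmetries of the cube $\{0,1\}^q$ that preserve
$$a\mapsto\phi(\min\{l:a_l=1\}),\qquad\min\emptyset=q+1 .$$
In case 3 these are the symmetries fixing the origin.

In cases 1 and 2, consecutive classes have different labels. For $q\ge3$, the only facet on which this function is constant is then $\{a_1=1\}$, since every other facet contains either the classes $1,2$ or the classes $q,q+1$. So every symmetry fixes the coordinate $a_1$. Restricting to $\{a_1=0\}$ and repeating, we are left with the last two coordinates.

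In case 1, the symmetry must fix the adjacent vertices $(0,1)$ and $(0,0)$, so it is the identity. In case 2, it need only fix $(0,1)$, which also allows $(a,a')\mapsto(1-a',1-a)$. ∎

### 4.5. Proof of Theorem 5

Put $\delta^2=M\log^{R+2}(d)/n$, so that $\delta\to0$ and $\delta^4=o(M/n)$. We work on an event of probability tending to one, determined by the factors and the first two parts of the sample.

*Step 1.* The functions $u\mapsto\operatorname{logit}F^y_\eta(u,v)$ extend holomorphically and boundedly to a complex neighborhood of $[-B,B]^R$, uniformly in $v\in[-B,B]^R$. Truncating their Chebyshev expansions approximates $\operatorname{logit}f^y(\bar X)$ entrywise within $n^{-2}$ by a matrix of rank $s\le C\log^Rd$; compare [17]. Using this matrix instead changes the law of the binary sample by at most $1/n$ in total variation.

For bounded matrices of rank $s$, uniform sampling and $n_0\ge m\log d$, the bound of [11, Section 2.1] gives mean squared error at most
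$$C\max\Big(\frac{sM\log d}{n_0},\sqrt{\frac{\log d}{n_0}}\Big)$$
with probability at least $1-3/d$. Since $n_0\le M^2$, we obtain $\|\check F-f(\bar X)\|\le C\delta$.

*Step 2.* Take small fixed neighborhoods of the $2R+1$ points of Lemma 10(iii). Each contains at least $cm_2$ of the $v_j$. By Markov's inequality, each therefore contains the factor of a column on which $\check F$ has mean squared error at most $C\delta^2$.

Choose these columns, with the grid values nearest to their factors and to $\eta$. By Lemma 10(iii), the factor fitted to row $i$ has error at most $C(|z_i|+1/n)$, where $z_i$ is the error of $\check F$ in row $i$ on these columns. The same holds with rows and columns exchanged.

So some candidate is within $C\delta$ of $\bar\theta$, and the selected one satisfies $\|f(X(\theta^0))-f(\bar X)\|\le C\delta$. Proposition 7 gives $\|\theta^0-\Gamma\bar\theta\|\le C\delta$ for some $\Gamma$ of bounded size.

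*Step 3.* The factors of $\Gamma\bar\theta$ have coordinates bounded by $B+1$. Indeed, every ball of fixed radius centered in the support of $\nu_1$ or $\nu_2$ contains a fixed fraction of the corresponding factors. One coordinate exceeding $B+1$ in absolute value would thus give a fixed fraction exceeding $B+1/2$, contradicting $\|\theta^0-\Gamma\bar\theta\|\to0$.

The criterion in Step 3 is invariant under changes of frame, and Step 4 is equivariant. After transporting the grids, we may therefore take $\Gamma$ to be the identity.

Each row receives at least $n_0/(2m_1)$ observations. Let $\mathcal E_i(u)$ be the mean over $j$ of $|F_{\eta^0}(u,v_j^0)-f(\bar X_{ij})|^2$. The excess squared loss of $u$ on one observation is bounded, with mean $\mathcal E_i(u)$ and variance at most $C\mathcal E_i(u)$. Bernstein's inequality and a union bound over rows and grid points give
$$\mathcal E_i(u_i^*)\le3\min_{\rm grid}\mathcal E_i+C\frac{m_1\log d}{n_0}\le C\delta^2 .$$
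Replacing $(\eta^0,(v^0_j))$ by the true values changes $\mathcal E_i^{1/2}$ by at most $C\delta$. So Lemma 10(ii) gives $|u_i^*-u_i|\le C\delta$ for every $i$. The same holds for columns. Thus $\theta^*=(\eta^0,(u_i^*),(v_j^*))$ is within $C\delta$ of $\bar\theta$ in every coordinate.

*Step 4.* Apply Proposition 7 to $\theta^*$ and $\theta^*+th$, where $h$ is arbitrary, and let $t\to0$. Since $G$ is finite, the resulting symmetry fixes $X^*$ for small $t$. Dividing by $t$ gives
$$Q(\Delta,\Delta)\ge\|Df(X^*)\Delta\|^2\ge c\|\Delta\|^2\quad\text{for all }\Delta\in\mathcal T.\tag{6}$$

By Taylor's formula there is $\Delta^*\in\mathcal T$ such that, uniformly over entries,
$$\bar X=X^*+\Delta^*+O(\delta^2),\qquad f(\bar X)=f(X^*)+Df(X^*)\Delta^*+O(\delta^2).$$
Taking expectations over the third part of the sample, and using $\sum_y\nabla f^y=0$, we get
$$\mathbb E\ell_t(\Delta)=Q(\Delta^*,\Delta)+O(\delta^2)\|\Delta\|,\qquad\mathbb E\ell_t(\Delta)^2\le(1+C\delta)Q(\Delta,\Delta).$$
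View $Q$ as an operator on $(\mathcal T,\|\cdot\|)$. By (6) and the bias–variance decomposition,
$$\mathbb E\|\tilde X-\bar X\|^2\le C\delta^4+(1+o(1))\frac{\operatorname{tr}Q^{-1}}n.\tag{7}$$

It remains to bound the trace. For $\Delta\in\mathcal T$ built from $h=(0,(a_i),(b_j))$, the forms $\|\Delta\|^2$ and $Q(\Delta,\Delta)$ equal, up to cross terms,
$$N_0(h)=\frac1{m_1}\sum_ia_i^\top\hat\Sigma_2a_i+\frac1{m_2}\sum_jb_j^\top\hat\Sigma_1b_j,$$
$$Q_0(h)=\frac1{m_1}\sum_ia_i^\top\hat I_1(u_i^*)a_i+\frac1{m_2}\sum_jb_j^\top\hat I_2(v_j^*)b_j .$$
Hats denote the versions computed from the intercept and empirical laws of $\theta^*$. Both forms are at least $c\|h\|^2$, by H2 and Lemma 10.

Each cross term has the form $(m_1m_2)^{-1}\sum_{i,j}a_i^\top K_{ij}b_j$ with bounded matrices $K_{ij}$, so its Hilbert–Schmidt norm is bounded. Both cross terms are therefore at most $\epsilon\|h\|^2$ in absolute value on a subspace of codimension at most $C/\epsilon^2$. For small $\epsilon$, the map $h\mapsto\Delta$ is injective on this subspace, and its image has codimension at most $q+C/\epsilon^2$ in $\mathcal T$.

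Apply the Courant–Fischer principle, and bound the remaining eigenvalues by (6). This gives
$$\operatorname{tr}Q^{-1}\le(1+C\epsilon)\Big[\sum_i\operatorname{tr}\big(\hat\Sigma_2\hat I_1(u_i^*)^{-1}\big)+\sum_j\operatorname{tr}\big(\hat\Sigma_1\hat I_2(v_j^*)^{-1}\big)\Big]+\frac C{\epsilon^2}.$$
The bracket equals $(1+o(1))(m_1\mathcal V_1+m_2\mathcal V_2)$, because the intercept and empirical laws of $\theta^*$ converge to $\eta,\nu_1,\nu_2$.

Letting $\epsilon\to0$ slowly, (7) shows that the ratio in Theorem 5 has conditional mean at most $1+o(1)$ on our event. By Theorem 3, it is at least $1-o_P(1)$. It therefore tends to one in probability. ∎
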